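# A Ceiling on the Gain of Multitask Diffusion over Chains of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask diffusion LMS, adjacent clusters of nodes improve their estimates by regularizing toward each other. Two clusters rarely give each other the same average weight, because regularization factors are normalized node by node and links may fail more often in one direction. In this work, we ask how much a long chain of clusters, such as a network deployed along an arc, can gain from cooperation when these imbalances are random. With balanced weights, the gain is unbounded. We show that imbalances with no preferred direction limit the reduction in mean-square deviation to a factor $6/\theta+47$, where $\theta$ is a truncated mean-square imbalance. This holds for small step-sizes, whatever the number of clusters, the regularization strength and the tasks. At the ends of the chain the limit is $3/\theta+24$, and the constant $3$ is optimal. For general bounded imbalances and unequal regression covariances, we give a necessary and sufficient condition for a ceiling to exist. Worked examples show that a small systematic imbalance can remove the ceiling that a random one creates.

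## I. Introduction

Diffusion strategies let a network learn from streaming data through local exchanges. In the multitask strategy of Chen, Richard and Sayed [2], the nodes form clusters, each cluster estimates its own parameter vector, and a regularizer pulls adjacent clusters together. When the tasks are close, a cluster can draw on the data of many others.

Nassif, Richard, Ferrari and Sayed [1] extended this strategy to networks with random node and link failures, building on the framework of Zhao and Sayed [3]. They applied it to the localization of an arc by a chain of clusters. In experiments with 5, 10 and 15 clusters, they found that cooperation became more effective as the chain grew. Their model has two sources of asymmetry: each node normalizes its own regularization factors, and each direction of a link has its own probability of success.

Later work gave explicit performance expressions for symmetric regularization weights [4], and methods to optimize or learn the weights [5], [6]. These studies concern a given network. We ask whether the gain from cooperation keeps growing along the chain when the weights are asymmetric, as they are in [1].

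One might expect random imbalances with no preferred direction to cancel over a long chain. We prove that they put a finite ceiling on the gain, however small they are (Theorem 2). For weak imbalances, our bound is asymptotically exact at the ends of the chain and within a factor two elsewhere (Theorem 3). We also determine exactly when a ceiling exists. If $\xi$ is the ratio of the two weights at an interface, there is a ceiling if, and only if, both $\xi$ and $1/\xi$ have mean greater than one (Theorem 4).

The ceiling arises because a few clusters acquire most of the influence. Concentrated influence is a known obstacle in social learning [7], [8]. Here its cause is the localization of random walks in a random environment. Golosov [11] discovered this effect for Sinai's walk [10], and Gantert, Peres and Shi [12] identified the limiting occupation measure. Monthus and Le Doussal [13] computed, for a Brownian potential and infinite time, the probability that two walkers coincide. The constant in our Theorem 3 agrees with their value. Localization under a drift is studied in [14], [15], and the condition in Theorem 4 is the counterpart of Solomon's condition for zero speed [9].

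Those results suggest the qualitative picture, but they describe infinite-time limits. A designer may choose any regularization strength and any chain length, so a ceiling requires a bound at all times and all lengths. Our main technical contribution is such a bound. It has an explicit and asymptotically optimal constant, and it needs no boundedness or moment condition on the weights. To our knowledge, it is also new for the random walk. Our proofs use none of the limit theorems above.

Section II describes the strategy and the chain. Section III establishes the performance limits, and Section IV works through examples.

## II. Multitask diffusion LMS over a chain of clusters

The following symbols are used throughout.

| Symbol | Meaning |
|---|---|
| $\boldsymbol x$, $\boldsymbol R$ | Column vector, matrix |
| $\boldsymbol e_q$ | The $q$-th coordinate vector |
| $\mathcal C_q$, $\mathcal C(k)$ | Cluster $q$, cluster containing node $k$ |
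| $\mathbb E\{\cdot\}$ | Expectation over data and asynchronous events |
| $\langle\cdot\rangle$ | Expectation over the deployment of the network |
| $x_+$ | $\max(x,0)$ |

### A. Asynchronous multitask diffusion adaptation

The nodes are grouped into $Q$ clusters. Node $k$ observes $d_k(i)=\boldsymbol x_k^\top(i)\boldsymbol w_k^\star+z_k(i)$, where the task $\boldsymbol w_k^\star\in\mathbb R^L$ is shared by its cluster. With regularization strength $\eta>0$, the strategy of [1] is

$$
\begin{aligned}
\boldsymbol\psi_k(i+1)&=\boldsymbol w_k(i)+\mu_k(i)\,\boldsymbol x_k(i)\big(d_k(i)-\boldsymbol x_k^\top(i)\boldsymbol w_k(i)\big)\\
&\quad+\eta\,\mu_k(i)\sum_{\ell\notin\mathcal C(k)}\rho_{k\ell}(i)\big(\boldsymbol w_\ell(i)-\boldsymbol w_k(i)\big),\\
\boldsymbol w_k(i+1)&=\sum_{\ell\in\mathcal C(k)}a_{\ell k}(i)\,\boldsymbol\psi_\ell(i+1).
\end{aligned}\tag{1}
$$

We impose the following conditions, which cover the Bernoulli failure model of [1].

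- *Conditions on the data:* The regressors have finite fourth moments and $\boldsymbol R_{x,k}=\mathbb E\{\boldsymbol x_k(i)\boldsymbol x_k^\top(i)\}>0$. The noises have zero mean and variance $\sigma_{z,k}^2>0$. Regressors and noises are i.i.d. over time, and independent across nodes and of each other.
- *Conditions on the step-sizes:* We have $\mu_k(i)=\mu\,\nu_k(i)$, where $\nu_k(i)$ is bounded and nonnegative, with mean $\bar\nu_k>0$.
- *Conditions on the weights:* The matrix $[a_{\ell k}(i)]$ is left-stochastic with a positive diagonal, and its mean is irreducible on each cluster. The matrix $[\rho_{k\ell}(i)]$ is right-stochastic, with mean $[\bar\rho_{k\ell}]$.
- *Independence assumptions:* The step-sizes and the two weight matrices are i.i.d. over time, mutually independent, and independent of the data.

Let two walkers move from nodes $(k,\ell)$ to nodes $(k',\ell')$ with probability $\mathbb E\{a_{k'k}(i)a_{\ell'\ell}(i)\}$. Either walker can stay in place while the other moves, so this chain is primitive on each set $\mathcal C_q\times\mathcal C_j$. Denote its stationary law by $p_{k\ell}$. Its marginals $p_k$ are the Perron vectors of the mean combination matrices. Each cluster is summarized by two matrices:

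$$
\boldsymbol H_q=\sum_{k\in\mathcal C_q}p_k\bar\nu_k\boldsymbol R_{x,k},\qquad
\boldsymbol S_q=\sum_{k\in\mathcal C_q}p_{kk}\,\mathbb E\{\nu_k^2(i)\}\,\sigma_{z,k}^2\boldsymbol R_{x,k}.\tag{2}
$$

We call the clusters *identical* if these matrices do not depend on $q$. Identical clusters may have different tasks.

### B. Chains with random interfaces

Suppose that only consecutive clusters are linked. At interface $j$, the clusters $\mathcal C_j$ and $\mathcal C_{j+1}$ give each other the mean weights

$$
\alpha_j=\sum_{k\in\mathcal C_j}\sum_{\ell\in\mathcal C_{j+1}}p_k\bar\nu_k\bar\rho_{k\ell},\qquad
\beta_j=\sum_{k\in\mathcal C_{j+1}}\sum_{\ell\in\mathcal C_j}p_k\bar\nu_k\bar\rho_{k\ell}.\tag{3}
$$

These numbers depend on the placement of the boundary nodes and on the reliability of their links.

**Assumption 1 (Random deployment).** The pairs $(\alpha_j,\beta_j)$ are positive and i.i.d. They are drawn once and stay fixed while (1) runs.

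This assumption is in force throughout. We describe the imbalance by

$$
\xi_j=\frac{\beta_j}{\alpha_j},\qquad
\delta_j=\frac{\beta_j-\alpha_j}{\beta_j+\alpha_j},\qquad
\theta=\Big\langle\min\Big(\delta_j^2,\frac1{16}\Big)\Big\rangle.\tag{4}
$$

The deployment has *no preferred direction* if $(\alpha_j,\beta_j)$ and $(\beta_j,\alpha_j)$ have the same law.

Let $\boldsymbol\Delta$ be the $Q\times Q$ tridiagonal matrix with $\Delta_{j,j+1}=-\alpha_j$, $\Delta_{j+1,j}=-\beta_j$ and zero row sums. Then $\boldsymbol K(t)=e^{-t\boldsymbol\Delta}$ is the transition matrix of a walk that crosses interface $j$ rightward at rate $\alpha_j$ and leftward at rate $\beta_j$.

## III. Performance of multitask diffusion over a chain of clusters

### A. Steady-state behavior

Let $\boldsymbol J=\operatorname{diag}\{\boldsymbol H_q\}+\eta\,\boldsymbol\Delta\otimes\boldsymbol I_L$, and let $\boldsymbol\Phi_{qj}(t)$ be the $L\times L$ blocks of $e^{-t\boldsymbol J}$.

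**Property 1.** *If the eigenvalues of all $\boldsymbol H_j$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, the singular values of $\boldsymbol\Phi_{qj}(t)$ lie between*

$$
(1-\lambda_+t)_+\,K_{qj}(\eta t)\quad\text{and}\quad e^{-\lambda_-t}K_{qj}(\eta t).\tag{5}
$$

*Proof.* Let $X_t$ be the walk with generator $-\eta\boldsymbol\Delta$ started at $q$. Define $\boldsymbol Z$ by $\dot{\boldsymbol Z}=-\boldsymbol Z\boldsymbol H_{X_t}$ and $\boldsymbol Z(0)=\boldsymbol I$. The means of $\boldsymbol Z(t)1\{X_t=j\}$ solve the same differential equations as the $\boldsymbol\Phi_{qj}(t)$, so they equal them. The claim follows from $\|\boldsymbol Z(t)\|\le e^{-\lambda_-t}$ and $\|\boldsymbol Z(t)-\boldsymbol I\|\le\lambda_+t$. ∎

Define the mean-square deviation $\mathrm{MSD}_k=\limsup_{i\to\infty}\mathbb E\|\boldsymbol w_k^\star-\boldsymbol w_k(i)\|^2$. The next statement adapts the small step-size analysis of [3] to several clusters.

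**Theorem 1 (Steady-state performance).** *Fix the deployment and $\eta$. For any tasks and any $k\in\mathcal C_q$,*

$$
\liminf_{\mu\to0}\frac{\mathrm{MSD}_k}{\mu}\ \ge\ m_q\triangleq\int_0^\infty\sum_{j=1}^Q\operatorname{tr}\big(\boldsymbol\Phi_{qj}(t)\boldsymbol S_j\boldsymbol\Phi_{qj}^\top(t)\big)\,dt.\tag{6}
$$

*If all tasks coincide, then $\mathrm{MSD}_k/\mu\to m_q$.*

*Proof.* See Appendix A. ∎

Equal tasks are therefore the most favorable case, and a lower bound on $m_q$ applies to every choice of tasks.

For identical clusters, we work in an eigenbasis of $\boldsymbol H$, with eigenvalues $\lambda_l$. Then

$$
m_q=\sum_{l=1}^L\frac{S_{ll}}{2\lambda_l}\int_0^\infty2\lambda_le^{-2\lambda_lt}\sum_jK_{qj}(\eta t)^2\,dt.\tag{7}
$$

An isolated cluster attains $m^\circ=\sum_lS_{ll}/(2\lambda_l)$. We define the *cooperation gain* of cluster $q$ as

$$
\Gamma_q=m^\circ/\langle m_q\rangle .
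$$

### B. Influence weights

Fix $q$ and $\tau>0$. Let $(g_1,\dots,g_Q)$ be row $q$ of $(\boldsymbol I+\tau\boldsymbol\Delta)^{-1}$. This is the law of the walk started at $q$ and stopped at an independent exponential time of mean $\tau$. Put $Y_q(\tau)=\sum_jg_j^2$. Jensen's inequality in (7) gives

$$
m_q\ \ge\ \sum_{l=1}^L\frac{S_{ll}}{2\lambda_l}\,Y_q\Big(\frac{\eta}{2\lambda_l}\Big).\tag{8}
$$

To the right of $q$, we use the tails and ratios

$$
T_j=\sum_{n\ge j}g_n,\qquad h_j=\frac{g_j}{T_j},\qquad y_j=\frac{g_j}{T_{j+1}}.
$$

The left side is handled by reversing the chain, which replaces $\xi$ by $1/\xi$. The ratios obey a continued-fraction recursion of the kind introduced for random chains by Dyson [16].

**Lemma 1.** *We have $h_Q=1$ and, for $q\le j<Q$,*

$$
y_j=\xi_jh_{j+1}+\frac1{\tau\alpha_j},\qquad h_j=\frac{y_j}{1+y_j},\tag{9}
$$

$$
T_{j+1}=\frac{U_j}{V_j+y_j}.\tag{10}
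$$

*Here $0<U_j\le V_j\le1$ depend only on interfaces $1,\dots,j-1$. The variable $h_j$ depends only on interfaces $j,\dots,Q-1$, and it is stochastically smaller than $h_{j+1}$.*

*Proof.* Summing the equations $\boldsymbol g^\top(\boldsymbol I+\tau\boldsymbol\Delta)=\boldsymbol e_q^\top$ over the columns after $j$ gives

$$
\tau(\alpha_jg_j-\beta_jg_{j+1})=T_{j+1},
$$

which yields (9).

Let $\boldsymbol\Delta_j$ be the matrix of the chain cut after cluster $j$. By the last identity, the first $j$ equations read

$$
(g_1,\dots,g_j)(\boldsymbol I+\tau\boldsymbol\Delta_j)=\boldsymbol e_q^\top-T_{j+1}\boldsymbol e_j^\top .
$$

Hence $g_j=U_j-V_jT_{j+1}$, where $U_j$ and $V_j$ are the entries $(q,j)$ and $(j,j)$ of $(\boldsymbol I+\tau\boldsymbol\Delta_j)^{-1}$. This yields (10). The ratio $U_j/V_j$ is the probability of reaching $j$ before being stopped, so it lies in $(0,1]$.

Finally, (9) has the form $h_j=\phi_j(h_{j+1})$, where the maps $\phi_j$ are i.i.d., increasing and bounded by one. Therefore

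$$
h_j=\phi_j\circ\cdots\circ\phi_{Q-1}(1)\le\phi_j\circ\cdots\circ\phi_{Q-2}(1),
$$

and the right-hand side has the law of $h_{j+1}$. ∎

### C. Deployments with no preferred direction

**Theorem 2 (Ceiling on the gain).** *Assume identical clusters, no preferred direction and $\theta>0$. For every $Q$ and $\eta$,*

$$
\Gamma_q\le\frac6\theta+47\quad\text{for all }q,\qquad\qquad
\Gamma_1,\ \Gamma_Q\le\frac3\theta+24.\tag{11}
$$

*The same bounds hold for $1/\langle Y_q(\tau)\rangle$ at every $\tau>0$.*

*Proof.* By (8), it suffices to treat $Y_q(\tau)$. Set $c=2\theta/(1+8\theta)$, so that $c\le1/12$. We prove an inequality at each interface and then sum along the chain.

Fix $q\le j<Q$ and let $f(x)=-U_j^2/(V_j+x)$. By Lemma 1, this function is increasing, bounded by one in absolute value, and independent of $(h_j,h_{j+1})$. The stochastic ordering therefore gives $\langle f(h_j)\rangle\le\langle f(h_{j+1})\rangle$. Since $y_j-h_j=y_jh_j$ and $h_j\le y_j$, we also have

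$$
f(y_j)-f(h_j)=\frac{U_jy_j}{V_j+y_j}\cdot\frac{U_jh_j}{V_j+h_j}\le g_j^2 .
$$

Together, these facts give

$$
\big\langle f(y_j)-f(h_{j+1})\big\rangle\le\langle g_j^2\rangle.\tag{12}
$$

Introduce

$$
W=\frac{U_j^2}{V_j+h_{j+1}},\qquad u=\frac{h_{j+1}}{V_j+h_{j+1}},\qquad v=\frac{V_j+h_{j+1}}{V_j+y_j}.
$$

Of these, only $v$ depends on interface $j$. Using (10) and $T_j=g_j+T_{j+1}$, we find

$$
\begin{aligned}
f(y_j)-f(h_{j+1})&=W(1-v),\\
g_jT_j-g_{j+1}T_{j+1}-g_j^2=T_{j+1}^2(y_j-h_{j+1})&=W(v-v^2),\\
g_{j+1}T_{j+1}&=Wuv^2 .
\end{aligned}\tag{13}
$$

Appendix B shows that

$$
\big\langle\,2-3v+(1-cu)v^2\ \big|\ \text{all interfaces except }j\,\big\rangle\ge0.\tag{14}
$$

Take twice the first line of (13), and subtract the second line and $c$ times the third. By (14), the result has nonnegative mean. With (12), this gives

$$
3\langle g_j^2\rangle\ \ge\ \langle g_jT_j\rangle-(1-c)\langle g_{j+1}T_{j+1}\rangle.\tag{15}
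$$

Inequality (15) also holds for $j=Q$ if we set $g_{Q+1}=0$. Summing it over $j>q$ yields

$$
3\Big\langle\sum_{j>q}g_j^2\Big\rangle\ \ge\ c\,\Big\langle\sum_{j>q}g_jT_j\Big\rangle=\frac c2\Big\langle T_{q+1}^2+\sum_{j>q}g_j^2\Big\rangle .
$$

Let $M_+$ and $M_-$ be the masses of $\boldsymbol g$ strictly to the right and to the left of $q$. The last inequality and its mirror image give

$$
\langle Y_q\rangle\ge\Big\langle g_q^2+\frac c{6-c}\,(M_+^2+M_-^2)\Big\rangle .
$$

Since $g_q+M_++M_-=1$, the Cauchy–Schwarz inequality gives

$$
\frac1{\langle Y_q\rangle}\le1+\frac{2(6-c)}c=\frac{12}c-1=\frac6\theta+47 .
$$

At an end of the chain one of the two masses is absent, and the bound becomes $6/c=3/\theta+24$. ∎

When each cluster is a single node, the ceiling holds without passing to the limit $\mu\to0$.

**Corollary 1 (Finite step-sizes).** *In Theorem 2, let the clusters be single nodes with common $\boldsymbol R_x$, $\sigma_z^2$ and step-size law. If $\mu\bar\nu\lambda_{\max}(\boldsymbol R_x)<1$, then for all $Q$, $\eta$, $q$ and all tasks,*

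$$
\langle\mathrm{MSD}_q\rangle\ge\frac{\mu\,m^\circ}{6/\theta+47}.
$$

*Proof.* As noted in Appendix A, the MSD is at least the mean square of the noise-driven part of the error. This part is a sum of uncorrelated terms. Each term is a product of random transition matrices applied to a noise vector independent of them. By Jensen's inequality, replacing the matrices by their mean cannot increase its mean square.

Along an eigenvector of $\boldsymbol R_x$ with eigenvalue $\lambda$, the mean matrix is $\boldsymbol B=\chi\boldsymbol I-\mu\eta\boldsymbol\Delta$, where $\chi=1-\mu\bar\nu\lambda\in(0,1)$. This eigenvector contributes $\mu^2\mathbb E\{\nu^2\}\sigma_z^2\lambda\sum_{n\ge0}\|\boldsymbol e_q^\top\boldsymbol B^n\|^2$. If the series is finite, Cauchy–Schwarz against the sequence $\chi^n$ gives

$$
\sum_{n\ge0}\|\boldsymbol e_q^\top\boldsymbol B^n\|^2\ge(1-\chi^2)\big\|\boldsymbol e_q^\top(\boldsymbol I-\chi\boldsymbol B)^{-1}\big\|^2=\frac{Y_q(\tau)}{1-\chi^2}\ge\frac{Y_q(\tau)}{2\mu\bar\nu\lambda},
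$$

with $\tau=\chi\mu\eta/(1-\chi^2)$. The bound is trivial if the series diverges. Now sum over the eigenvectors, apply Theorem 2, and use $m^\circ=L\sigma_z^2\mathbb E\{\nu^2\}/(2\bar\nu)$. ∎

We next show that the leading constant cannot be improved. Let $\boldsymbol\pi$ be the stationary law of the walk, so that $\pi_j=\xi_j\pi_{j+1}$.

**Theorem 3 (Sharpness).** *In Theorem 2, suppose that $|\delta_j|\le\delta_0$, where $\delta_0$ is below a suitable absolute constant. For every $Q$ and $q$,*

$$
\lim_{\eta\to\infty}\frac1{\Gamma_q}=\big(1+O(\delta_0)\big)\Big(\frac\theta3+\langle\pi_1\rangle\Big),\tag{16}
$$

*with an absolute implied constant. Moreover, $\langle\pi_1\rangle\to0$ as $Q\to\infty$. Consequently,*

$$
\sup_{Q,\eta}\Gamma_1=\big(1+O(\delta_0)\big)\frac3\theta .
$$

*Proof.* By (7) and dominated convergence, the limit in (16) is $\bar Y=\langle\sum_j\pi_j^2\rangle$. In this proof, $T_j$ denotes the tails of $\boldsymbol\pi$. Summation by parts gives

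$$
\sum_j\pi_j^2=\pi_1+\sum_{j<Q}(1-\xi_j)\,\pi_{j+1}T_{j+1}.\tag{17}
$$

Let $\pi^\circ$ and $T^\circ$ be the values of $\pi_{j+1}$ and $T_{j+1}$ when $\xi_j$ is replaced by one. They are independent of interface $j$. We have $\pi_{j+1}=v\pi^\circ$ and $T_{j+1}=vT^\circ$, where

$$
v=\frac1{1+(1-T^\circ)(\xi_j-1)}=1+O(\delta_0).
$$

Since $\xi_j=(1+\delta_j)/(1-\delta_j)$, a Taylor expansion gives

$$
(1-\xi_j)v^2=-2\delta_j+(6-8T^\circ)\delta_j^2+O(|\delta_j|^3).
$$

For $\delta_0\le1/4$, we have $\langle\delta_j\rangle=0$, $\langle\delta_j^2\rangle=\theta$ and $\langle|\delta_j|^3\rangle\le\delta_0\theta$. The $j$-th term of the last sum in (17) therefore has mean

$$
\theta\,\Big\langle\pi_{j+1}\big(6T_{j+1}-8T_{j+1}^2+O(\delta_0)\big)\Big\rangle .
$$

The sum of $\pi_{j+1}(6T_{j+1}-8T_{j+1}^2)$ is a Riemann sum for $\int_0^1(6T-8T^2)\,dT=1/3$. Its error is $O(\pi_1+\sum_j\pi_j^2)$. Hence

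$$
\bar Y=\langle\pi_1\rangle+\theta\Big(\frac13+O\big(\delta_0+\bar Y+\langle\pi_1\rangle\big)\Big),
$$

and (16) follows because $\theta\le\delta_0^2$.

Finally, $1/\pi_1=\sum_{j\le Q}(\xi_1\cdots\xi_{j-1})^{-1}$. The logarithms of these terms form a symmetric random walk, which is almost surely nonnegative infinitely often. Thus $\pi_1\to0$ almost surely, and so in mean. The last claim follows from (11) and (16). ∎

### D. Exact condition for a ceiling

We now allow a preferred direction and clusters that are not identical. The matrices $\boldsymbol H_q$ need not commute. This covers the arc problem of [1], in which the regression covariances rotate along the chain.

**Theorem 4 (Threshold).** *Assume that $\alpha_j$ and $\beta_j$ take values in a compact subset of $(0,\infty)$. Assume that the eigenvalues of all $\boldsymbol H_q$ and $\boldsymbol S_q$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.*

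*(a) If*

$$
\langle\xi_j\rangle>1\quad\text{and}\quad\langle1/\xi_j\rangle>1,\tag{18}
$$

*there are $\varepsilon>0$ and $C<\infty$ such that $\langle m_q^{-\varepsilon}\rangle\le C$ for all $Q$, $q$ and $\eta$. The same constants apply if each interface is given its own deterministic strength $\eta_j>0$.*

*(b) If (18) fails, then*

$$
\lim_{\eta\to\infty}\ \limsup_{Q\to\infty}\ \frac1Q\sum_{q=1}^Q\langle m_q\rangle=0 .
$$

Part (a) implies $\langle m_q\rangle\ge C^{-1/\varepsilon}$. It also shows that $m_q\le x$ has probability at most $Cx^\varepsilon$. The ceiling therefore affects typical deployments, and is not produced by rare bad ones.

*Proof.* Part (b) is proved in Appendix C. For (a), we bound a fractional moment of the resolvent, a device due to Aizenman and Molchanov [17] in the study of Anderson localization.

Let $\kappa$ be the ratio of the largest to the smallest value that $\alpha_j$ and $\beta_j$ can take. By (18) and continuity, we can choose $0<b\le s<1$ and $\gamma>0$ such that

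$$
\kappa^{-2b}\langle\xi_j^{\pm s}\rangle\ge1+\gamma .
$$

Let $q\le j<Q$, and fix all interfaces except $j$. By (9) and (10), $T_{j+1}$ then varies by a factor of at most $\kappa^2$. The conditional mean of $T_{j+1}^b\xi_j^s$ is thus at least $1+\gamma$ times that of $T_{j+1}^b$. Recursion (9) also gives

$$
h_j^s\ge\Big(\frac{\xi_jh_{j+1}}{1+\xi_jh_{j+1}}\Big)^s\ge\xi_j^sh_{j+1}^s-\kappa^2h_{j+1}.
$$

Since $T_j\ge T_{j+1}$, it follows that

$$
\langle T_j^bh_j^s\rangle\ge(1+\gamma)\langle T_{j+1}^bh_{j+1}^s\rangle-\kappa^2\langle T_{j+1}^bh_{j+1}\rangle.\tag{19}
$$

The last terms have a bounded sum, because

$$
\sum_jT_j^bh_j=\sum_jT_j^{b-1}(T_j-T_{j+1})\le\int_0^1T^{b-1}dT=\frac1b .
$$

Summing (19) gives $\gamma\sum_{j>q}\langle T_j^bh_j^s\rangle\le1+\kappa^2/b$. Moreover, $g_j^s=T_j^sh_j^s\le T_j^bh_j^s$. Adding the mirror image and the term $j=q$, we obtain

$$
\Big\langle\sum_jg_j^s\Big\rangle\le1+\frac2\gamma\Big(1+\frac{\kappa^2}b\Big).\tag{20}
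$$

The argument is unchanged if $\tau$ depends on $j$, which covers unequal strengths.

It remains to pass from (20) to $m_q$. Let $k_j$ be the average of $K_{qj}(\eta t)$ under the probability density $3\lambda_+(1-\lambda_+t)_+^2$. By (5), (6) and Jensen's inequality,

$$
m_q\ge\frac{L\lambda_-}{3\lambda_+}\sum_jk_j^2 .
$$

The density is at most $3\lambda_+e^{-2\lambda_+t}$, so $k_j\le\frac32g_j$ with $\tau=\eta/(2\lambda_+)$. Since $\sum_jk_j=1$, Jensen's inequality also gives

$$
\Big(\sum_jk_j^2\Big)^{-(1-s)}\le\sum_jk_j^s\le\frac32\sum_jg_j^s .
$$

Together with (20), this proves (a) with $\varepsilon=1-s$. ∎

## IV. Illustrative examples

The numbers in this section are computed from the theorems. No simulations are involved.

### A. Asymmetric regularization factors

Consider the rule used in [1], in which a boundary node divides a total weight of one equally among its neighbors in other clusters. Take identical, fully connected clusters of $n\ge4$ nodes, with uniform combination weights and perfectly reliable links.

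At each interface, link one node on one side to two nodes on the other, choosing the side by a fair coin. No node serves two interfaces. Then $\{\alpha_j,\beta_j\}=\{\bar\nu/n,\,2\bar\nu/n\}$, so $|\delta_j|=1/3$ and $\theta=1/16$. By Theorem 2, the gain never exceeds 143, or 72 at the ends. Every link is bidirectional, and the normalization alone creates the ceiling.

### B. Direction-dependent link failures

Take single-node clusters with a common nominal regularization factor. Let each directed link succeed with probability $0.6$ or $0.9$, chosen by an independent fair coin at deployment. Then $\theta=0.02$, and the gain never exceeds 347, or 174 at the ends.

Since $\Gamma_q\le Q$ by (7), these bounds constrain only long chains. They are consistent with the improvement observed in [1] for up to 15 clusters.

### C. Removing the ceiling

The first remedy is local. At each interface, scale down the stronger direction until $\alpha_j=\beta_j$. If the resulting weights are at least $\alpha_{\min}$, then $\boldsymbol\Delta$ is symmetric, and comparison with the unweighted path bounds its ordered eigenvalues below by $4\alpha_{\min}n^2/Q^2$, for $0\le n<Q$. Equation (7) then gives

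$$
\frac1Q\sum_q\frac{m_q}{m^\circ}\le\frac1Q+\frac\pi4\sqrt{\frac{\lambda_{\max}(\boldsymbol H)}{\eta\,\alpha_{\min}}} .
$$

The balancing must be accurate. If it leaves i.i.d. errors with no preferred direction, Theorem 2 shows that a gain $\Gamma>47$ requires $\theta\le6/(\Gamma-47)$.

The second remedy needs no knowledge of the individual links. In the example of Section IV-B, we have $\langle\xi_j\rangle=\langle1/\xi_j\rangle=25/24$. Multiply every $\alpha_j$ by the same factor $r$. By Theorem 4, there is a ceiling exactly when

$$
\frac{24}{25}<r<\frac{25}{24}.
$$

Reducing all factors in one direction by 4% therefore makes the gain unbounded. This conclusion concerns equal tasks. With unequal tasks, the bias must also be taken into account.

## V. Conclusion and perspectives

We showed that random asymmetry between adjacent clusters limits the gain of multitask diffusion along a chain, and that neither more clusters nor stronger regularization can overcome the limit. We gave an explicit ceiling, proved it asymptotically exact at the ends of the chain, and found the exact condition for a ceiling to exist.

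Several questions remain. For interior clusters under weak imbalance, we place the best gain between $3/\theta$ and $6/\theta$ to leading order, but do not determine the constant. For clusters with several nodes, our results concern the first order in the step-size. It would also be useful to treat closed curves and two-dimensional arrays of clusters, where recursion (9) is not available.

## Appendix A: Proof of Theorem 1

Let $\boldsymbol{\mathcal A}(i)=[a_{\ell k}(i)]\otimes\boldsymbol I_L$ and

$$
\boldsymbol D(i)=\operatorname{diag}\{\nu_k(i)\boldsymbol I_L\}\Big(\operatorname{diag}\{\boldsymbol x_k(i)\boldsymbol x_k^\top(i)\}+\eta\big(\boldsymbol I-[\rho_{k\ell}(i)]\big)\otimes\boldsymbol I_L\Big),
$$

where $\rho_{k\ell}(i)=0$ for distinct nodes of the same cluster. The stacked error obeys a linear recursion with transition matrix $\boldsymbol{\mathcal A}^\top(i)(\boldsymbol I-\mu\boldsymbol D(i))$. One driving term is linear in the noises, and the other is linear in the task differences.

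The noise-driven part of the error does not depend on the tasks. Given all regressors and asynchronous events, it has zero mean and the remaining part is fixed. The two mean squares therefore add. When the tasks coincide and the recursion is mean-square stable, the remaining part decays. It thus suffices to prove stability and to study the noise-driven part.

Define the operators

$$
\mathcal F_0\boldsymbol\Sigma=\mathbb E\{\boldsymbol{\mathcal A}^\top(i)\boldsymbol\Sigma\boldsymbol{\mathcal A}(i)\},\qquad
\mathcal D\boldsymbol\Sigma=\bar{\boldsymbol D}\boldsymbol\Sigma+\boldsymbol\Sigma\bar{\boldsymbol D}^\top,
$$

where $\bar{\boldsymbol D}=\mathbb E\{\boldsymbol D(i)\}$. The covariance of the noise-driven part satisfies

$$
\boldsymbol\Sigma(i+1)=\mathcal F_\mu\boldsymbol\Sigma(i)+\mu^2\mathcal F_0\boldsymbol N,\qquad
\mathcal F_\mu=\mathcal F_0(I-\mu\mathcal D)+O(\mu^2),
$$

with $\boldsymbol N=\operatorname{diag}\{\mathbb E\{\nu_k^2(i)\}\sigma_{z,k}^2\boldsymbol R_{x,k}\}$.

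By primitivity, the powers of $\mathcal F_0$ converge to a projection $\Pi$. It averages the blocks over each $\mathcal C_q\times\mathcal C_j$ with weights $p_{k\ell}$. We identify its range with the $QL\times QL$ matrices $\boldsymbol X$, so that $\Pi\boldsymbol N=\operatorname{diag}\{\boldsymbol S_q\}$. Because $p_{k\ell}$ has marginals $p_k$, the operator $\Pi\mathcal D$ acts on this range as

$$
\mathcal D_0\boldsymbol X=\boldsymbol J\boldsymbol X+\boldsymbol X\boldsymbol J^\top .
$$

By Property 1, the eigenvalues of $\boldsymbol J$, and hence those of $\mathcal D_0$, have positive real parts. Splitting the space into the range and kernel of $\Pi$ gives

$$
I-\mathcal F_\mu=\begin{bmatrix}\mu\mathcal D_0+O(\mu^2)&O(\mu)\\O(\mu)&I-\mathcal F_\perp+O(\mu)\end{bmatrix},
$$

where $\mathcal F_\perp$ has spectral radius below one.

By first-order perturbation of a semisimple eigenvalue [18, Ch. II], the eigenvalues of $\mathcal F_\mu$ near one are $1-\mu\lambda+o(\mu)$, with $\lambda$ an eigenvalue of $\mathcal D_0$. Thus $\mathcal F_\mu$ is stable for small $\mu$. Block inversion gives $\mu(I-\mathcal F_\mu)^{-1}\to\mathcal D_0^{-1}\Pi$. Hence $\boldsymbol\Sigma(\infty)/\mu$ tends to

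$$
\mathcal D_0^{-1}\operatorname{diag}\{\boldsymbol S_j\}=\int_0^\infty e^{-t\boldsymbol J}\operatorname{diag}\{\boldsymbol S_j\}\,e^{-t\boldsymbol J^\top}dt .
$$

The trace of its $q$-th diagonal block is $m_q$. ∎

## Appendix B: Proof of inequality (14)

Put $\epsilon=cu\le1/12$, $m=2u-1\in(-1,1)$ and $x=v-1$. The expression in (14) is the convex function

$$
\varphi(x)=-\epsilon-(1+2\epsilon)x+(1-\epsilon)x^2 .
$$

Its minimizer is $x^*=(1+2\epsilon)/(2-2\epsilon)\ge1/2$.

Condition also on $\delta=|\delta_j|$. With no preferred direction, $\xi_j$ equals $(1+\delta)/(1-\delta)$ or its inverse, with equal probability. Since $y_j\ge\xi_jh_{j+1}$, we have $v\le1/(1+u(\xi_j-1))$. In the two cases, respectively, this reads

$$
x\le x_1(\delta)=-\frac{2u\delta}{1+m\delta},\qquad\qquad x\le x_2(\delta)=\frac{2u\delta}{1-m\delta}.
$$

Let $d=\min(\delta,x^*/(2u))$, so that $d\ge\min(\delta,1/4)$. We bound $\varphi$ below by a tangent in each case.

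- In the first case, use the tangent at $-2ud$. Its slope is negative and $x_1(\delta)\le x_1(d)$, so we may replace $x$ by $x_1(d)$.
- In the second case, use the tangent at $2ud$. Its slope is nonpositive, and is zero if $d<\delta$, so we may replace $x$ by $x_2(d)$.

With $x_1=x_1(d)$ and $x_2=x_2(d)$, the conditional mean of $\varphi$ is therefore at least

$$
\begin{aligned}
&-\epsilon-(1+2\epsilon)\frac{x_1+x_2}2+(1-\epsilon)\big(2ud\,(x_2-x_1)-4u^2d^2\big)\\
&\qquad=-\epsilon+\frac{2ud^2\,(1+2u+2\epsilon-8u\epsilon)}{1-m^2d^2}-4(1-\epsilon)u^2d^2\\
&\qquad\ge-\epsilon+2ud^2\,(1+2\epsilon-6u\epsilon)\\
&\qquad\ge u\big(-c+2(1-4c)d^2\big).
\end{aligned}
$$

In the third line we replaced the denominator by one, which is allowed because the numerator is nonnegative. Averaging over $\delta$ gives at least $u(-c+2(1-4c)\theta)$, which is zero by the choice of $c$. ∎

## Appendix C: Proof of Theorem 4(b)

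We first bound $m_q$ by $\sqrt{Y_q}$, and then show that $\langle Y_q\rangle$ becomes small.

*Step 1: Reduction to the influence weights.* Let $\tau=\eta/\lambda_-$ and $\zeta=1+\mathrm i\omega$. By (5), (6) and Plancherel's theorem,

$$
m_q\le\frac{L\lambda_+}{2\pi\lambda_-}\int_{-\infty}^\infty\big\|\boldsymbol e_q^\top(\zeta\boldsymbol I+\tau\boldsymbol\Delta)^{-1}\big\|^2d\omega .
$$

The integrand is at most $Y_q(\tau)$, because $\boldsymbol K(t)$ is nonnegative. We claim that it is also at most $|\zeta|^{-2}$.

By conjugation, it suffices to take $\omega\ge0$. For this step only, let $\boldsymbol g^\top=\zeta\boldsymbol e_q^\top(\zeta\boldsymbol I+\tau\boldsymbol\Delta)^{-1}$, whose entries sum to one. Define $y_j$ by (9) with $\tau/\zeta$ in place of $\tau$. The map $y\mapsto y/(1+y)$ preserves the closed first quadrant, so every $y_j$ is nonzero and lies in that quadrant. Backward induction gives $g_j=y_jT_{j+1}$, as before. Hence

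$$
|T_j|^2=|1+y_j|^2|T_{j+1}|^2\ge|T_{j+1}|^2+|g_j|^2 .
$$

Summing gives $\sum_{j>q}|g_j|^2\le|T_{q+1}|^2=|g_q/y_q|^2$. The same holds on the left with a ratio $y_q'$, and

$$
g_q\,(1+1/y_q+1/y_q')=1 .
$$

At an end of the chain, the corresponding term is omitted. The terms in parentheses lie in one quadrant, so the sum of their squared moduli is at most the squared modulus of their sum. Thus $\|\boldsymbol g\|\le1$, which proves the claim.

Integrating $\min(Y_q,\omega^{-2})$ now gives

$$
m_q\le\frac{2L\lambda_+}{\pi\lambda_-}\sqrt{Y_q(\tau)}.\tag{21}
$$

It remains to show that $\langle Y_q(\tau)\rangle\to0$ when first $\min(q,Q-q)\to\infty$ and then $\tau\to\infty$. Reversing the chain if necessary, we assume $\langle\xi_j\rangle\le1$. We extend the interfaces to a doubly infinite i.i.d. sequence.

*Step 2: The right side.* Since $T_{j+1}=(1-h_j)T_j$, every $n\le Q-q$ satisfies

$$
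\sum_{j\ge q}g_j^2\le\sum_{j=q}^{q+n-1}h_j^2+\exp\Big(-\sum_{j=q}^{q+n-1}h_j\Big).\tag{22}
$$

As $Q\to\infty$, the $h_j$ decrease to a solution $\bar h_j$ of (9). This solution is a shift-covariant function of an i.i.d. sequence, so it is stationary and ergodic. Taking means in (9) and using $\bar y_j-\bar h_j\ge\bar h_j^2$ gives

$$
\tau\langle\bar h_j^2\rangle\le\langle1/\alpha_j\rangle-\big(1-\langle\xi_j\rangle\big)\langle\tau\bar h_j\rangle.\tag{23}
$$

Induction in (9) shows that $h_j$ is nonincreasing in $\tau$ and that $\tau h_j$ is nondecreasing. The same holds for $\bar h_j$. By (23), $\bar h_j\to0$ almost surely as $\tau\to\infty$. The limits $Z_j=\lim_{\tau\to\infty}\tau\bar h_j\in(0,\infty]$ therefore satisfy $Z_j=\xi_jZ_{j+1}+1/\alpha_j$. Their common mean $\bar Z$ satisfies

$$
\bar Z=\langle\xi_j\rangle\bar Z+\langle1/\alpha_j\rangle.\tag{24}
$$

Fix $x>0$ and take $n=\lceil x\tau\rceil$. For $\tau\ge\tau_0$, we have $\bar h_j(\tau)\ge(\tau_0/\tau)\bar h_j(\tau_0)$. Apply the ergodic theorem at $\tau_0$, and then let $\tau_0\to\infty$. This shows that the iterated upper limit of the mean of (22) is at most

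$$
x\,\limsup_{\tau\to\infty}\tau\langle\bar h_j^2\rangle+e^{-x\bar Z}.
$$

There are two cases.

- If $\langle\xi_j\rangle<1$, then $\bar Z$ is finite by (23). Equations (23) and (24) give $\tau\langle\bar h_j^2\rangle\to0$, and we let $x\to\infty$.
- If $\langle\xi_j\rangle=1$, then $\bar Z=\infty$ by (24). The quantity $\tau\langle\bar h_j^2\rangle$ stays bounded by (23), and we let $x\to0$.

In both cases, $\langle\sum_{j\ge q}g_j^2\rangle\to0$.

*Step 3: The left side.* If $\xi_j=1$ almost surely, Step 2 also applies to the reversed chain. Otherwise, $\langle\log\xi_j\rangle<0$, and the series $\Xi=\sum_{n\ge1}\xi_{q-1}\cdots\xi_{q-n}$ is almost surely finite. Its law does not depend on $q$, $Q$ or $\tau$.

For $j<q$, summing the first $j$ equations for $\boldsymbol g$ gives $g_j\le\xi_jg_{j+1}$. Hence

$$
\sum_{j<q}g_j^2\le\min(1,\,g_q\Xi).
$$

By Step 2, $g_q\to0$ in probability, so the mean of the right-hand side tends to zero. Thus $\langle Y_q\rangle\to0$.

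Finally, $Y_q\le1$, and the clusters within a fixed distance of the ends form a vanishing fraction of the chain. Inequality (21) completes the proof. ∎
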